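\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathptmx}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The Smallest DC Decompositions of Finite-Scenario Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how large the components of a
difference-of-convex (DC) decomposition of Value-at-Risk (VaR) on \(S\)
scenarios have to be. The usual VaR--CVaR identity divides by a gap
between subset sums of the probabilities, and this gap is typically
exponentially small. We show that the gap can be replaced by half the
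smallest probability. We then prove lower bounds on the Lipschitz
constant of the subtracted component in every DC decomposition. The
least constant is \(\lfloor(1-\alpha)S\rfloor\) for equal probabilities
at level \(\alpha\geq1/2\). It is \(\Theta(S^2)\) in the worst case. For
a uniformly random probability vector it is of order \(S^{3/2}\), up to
a factor \(\sqrt{\log S}\), whereas every decomposition built from CVaRs
is exponentially large. Nearly quadratic growth occurs already with two
assets. There VaR can have \(S^{2-o(1)}\) strict local minima, and the
DC algorithm can need \(S^{2-o(1)}\) iterations under every
decomposition.
\end{abstract}

\section{Introduction}

Value-at-Risk (VaR) is a nonconvex function of the portfolio, and an
established way to optimize it is to write it as a difference of convex
(DC) functions. For finitely many scenarios, Wozabal, Hochreiter and
Pflug \cite{Wozabal2012,WHP2010} did so by means of Conditional
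Value-at-Risk (CVaR):
\begin{equation}
\label{eq:identity}
\VaR_\alpha=(1+B_\gamma)\CVaR_{\alpha-\gamma}-B_\gamma\CVaR_\alpha,
\qquad B_\gamma=\frac{1-\alpha}{\gamma}.
\end{equation}
This identity underlies the boosted DC algorithm of Thormann et al.\
\cite{TVZ} and the multi-period method of Nguyen \cite{Nguyen2026}. In
\cite[Lemma~2.1]{Nguyen2026}, \(\gamma\) is required to lie below the
distance \(\bar\varepsilon\) from \(\alpha\) to the nearest smaller sum
of scenario probabilities. The experiments there use equal
probabilities and \(B_\gamma=50\). Unequal probabilities arise in
age-weighted historical simulation \cite{BRW1998}, importance sampling
and the Bayesian bootstrap \cite{Rubin1981}, and for them
\(\bar\varepsilon\) can be exponentially small in the number \(S\) of
scenarios. A \(1\)-Lipschitz function is then written as the difference
of two enormous ones. We ask how much of this growth belongs to the
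identity and how much to VaR itself.

Nouiehed et al.\ \cite{NPR2019} pointed out that finding \(\gamma\) is a
packing problem. They gave another formula, which enumerates the
vertices of a polyhedron and comes with no size bound. Brandenburg et
al.\ \cite{BGH} minimize the number of linear pieces of a DC
decomposition, including that of the unweighted median. Since VaR is the
Lov\'asz extension of a set function, work on differences of submodular
functions also applies. Adding a concave function of the cardinality
\cite{IyerBilmes2012,NB2005} gives components of size \(O(S^2)\).
B\'erczi et al.\ \cite{BGILS2026} studied the size of submodular
decompositions, and Wang et al.\ \cite[Theorem~2.5]{WWY2026} found the
optimum for functions of the cardinality, which correspond to equal
probabilities. Their lower bound for general set functions averages over
permutations and never exceeds \(S/4\) for VaR. We know of no earlier
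superlinear lower bound for VaR, even for submodular components.

Let \(\Lambda\) be the least Lipschitz constant of a convex function
whose sum with VaR is convex. We first show that the subset-sum gap is
unavoidable if both components are built from CVaRs, but disappears if
only the subtracted one is: VaR plus a multiple of order \(1/p_{\min}\)
of a single CVaR is convex. We then prove lower bounds for arbitrary
convex components. The worst case of \(\Lambda\) is \(\Theta(S^2)\). For
Dirichlet probabilities with parameter \(a\), it is
\(S^{1+1/(1+a)+o(1)}\), so the exponent is \(3/2\) for the Bayesian
bootstrap. For a range of age-weighted schemes, the single-CVaR
decomposition is optimal up to a constant factor.

Finally, we show that two assets suffice to force size \(S^{2-o(1)}\),
and to force as many iterations of the DC algorithm (DCA) under every
decomposition. The graph of a two-asset VaR is a monotone path in a line
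arrangement. Long monotone paths were constructed in
\cite{BRSSS2004,Matousek1991,RT2003}, with \(S^{2-o(1)}\) turns in the
work of Balogh et al. We borrow from this literature the idea of placing
small copies of a configuration on a grid. The additional requirements
here are that the path be a weighted quantile and that its turns not
flatten as \(S\) grows.

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} constructs the
decompositions, and Section~\ref{sec4} proves the lower bounds.
Section~\ref{sec5} treats two assets, and Section~\ref{sec6} lists what
remains open.

\section{Preliminaries}
\label{sec2}

This section defines the size of a decomposition and records two lemmas
for later use.

Let \(E=\{1,\ldots,S\}\) carry probabilities \(p_j>0\), and write
\(p(J)=\sum_{j\in J}p_j\). A loss is a vector \(L\in\mathbb R^S\). Fix
\(\alpha\in(0,1)\), and put
\[
q:=1-\alpha,\qquad \mu:=\min\{\alpha,q\},\qquad
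V(L):=\VaR_\alpha(L)=\min\{u:p(\{L\leq u\})\geq\alpha\}.
\]
It is often convenient to use \emph{weights} \(w=Wp\), with any total
\(W>0\), and the \emph{quota} \(Q=qW\). Then
\begin{equation}
\label{eq:level}
V(L)=u
\quad\Longleftrightarrow\quad
w(\{L>u\})\leq Q<w(\{L\geq u\}).
\end{equation}
Lipschitz constants on \(\mathbb R^S\) refer to the maximum norm. We
study
\[
\Lambda=\Lambda(p,\alpha)
:=\inf\bigl\{\Lip(H): H\text{ and }V+H
\text{ are convex on }\mathbb R^S\bigr\}.
\]

A risk measure \(\varrho:\mathbb R^S\to\mathbb R\) is \emph{coherent} if
it is convex, positively homogeneous and nondecreasing, and
\(\varrho(L+c\one)=\varrho(L)+c\) \cite{ADEH1999}. A \emph{coherent
decomposition with coefficient} \(B\geq0\) is an identity
\[
V=(1+B)\varrho_1-B\varrho_2
\]
with \(\varrho_1,\varrho_2\) coherent. Coherent risk measures are
\(1\)-Lipschitz, so \(\Lambda\leq B\). All our upper bounds come from
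coherent decompositions. Hence every estimate of \(\Lambda\) below also
holds for the least coefficient.

Let \(f:2^E\to\mathbb R\) with \(f(\varnothing)=0\). If
\(L_{j_1}\geq\cdots\geq L_{j_S}\), the Lov\'asz extension of \(f\) is
\[
\hat f(L):=\sum_{i=1}^{S}L_{j_i}
\bigl[f(\{j_1,\ldots,j_i\})-f(\{j_1,\ldots,j_{i-1}\})\bigr].
\]
We abbreviate \(J\cup\{i\}\) to \(J+i\). The function \(f\) is
\emph{submodular} if
\[
\Delta_{ij}f(J):=f(J+i)+f(J+j)-f(J)-f(J+i+j)\geq0
\]
for all \(J\) and all distinct \(i,j\notin J\). A concave function of a
nonnegative additive set function is submodular, and \(\hat f\) is
convex exactly when \(f\) is submodular \cite{Lovasz1983}. Thus
\(\hat f\) is coherent if \(f\) is nondecreasing and submodular with
\(f(E)=1\). By \eqref{eq:level}, \(V=\hat v\), where \(v(J)=1\) if
\(p(J)>q\) and \(v(J)=0\) otherwise. For \(t\in[0,1]\), the extension of
\(J\mapsto\min\{p(J),t\}\) is \(t\CVaR_{1-t}\); see \cite{RU2002}. Here
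\(\CVaR_0\) is the mean and \(\CVaR_1\) is the maximum.

Call a triple \((J,i,j)\), with distinct \(i,j\notin J\),
\emph{pivotal} if
\[
\max\{p(J+i),p(J+j)\}\leq q<p(J+i+j).
\]

\begin{lemma}
\label{lem:pivotal}
Let \(h\) be nondecreasing and submodular, with \(h(\varnothing)=0\). If
\(\Delta_{ij}h(J)\geq1\) for every pivotal triple, then
\(V=(V+\hat h)-\hat h\) is a coherent decomposition with coefficient
\(h(E)\).
\end{lemma}

\begin{proof}
We have \(\Delta_{ij}v(J)=-1\) on pivotal triples and
\(\Delta_{ij}v(J)\geq0\) on all others. So \(v+h\) is submodular. It is
also nondecreasing, and \((v+h)(E)=1+h(E)\).
\end{proof}

\begin{lemma}
\label{lem:dense}
Let \(\delta,e_1,\ldots,e_n>0\) satisfy \(e_i\leq\delta+\sum_{j<i}e_j\)
for all \(i\). If \(0\leq t<\delta+\sum_je_j\), then some subset sum of
the \(e_j\) lies in \((t-\delta,t]\).
\end{lemma}

\begin{proof}
We use induction on \(n\). For \(n=0\), take the empty sum. For
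\(n\geq1\), apply the induction hypothesis to \(t\) if
\(t<\delta+\sum_{j<n}e_j\), and to \(t-e_n\geq0\) otherwise.
\end{proof}

\section{DC Decompositions of VaR}
\label{sec3}

We first find the best decomposition built from CVaRs. We then leave
that class and remove the subset-sum gap.

\subsection{Decompositions Built from CVaRs}

Say that a risk measure is of \emph{Kusuoka type} if it is a supremum of
mixtures of the functions \(\CVaR_\beta\), \(\beta\in[0,1]\). On an
atomless space, this is the general form of a law-invariant coherent
risk measure \cite{Kusuoka2001}. Let \(q_-\leq q<q_+\) be the
consecutive values of \(p(J)\), \(J\subseteq E\), that enclose \(q\).
Taking complements shows that \(\bar\varepsilon=q_+-q\).

\begin{proposition}
\label{prop:kusuoka}
The least coefficient of a coherent decomposition with
\(\varrho_1,\varrho_2\) of Kusuoka type is
\[
B_{\CVaR}:=\frac{q_-}{q_+-q_-}.
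\]
In particular, \(\Lambda\leq\lfloor qN\rfloor\) if all \(p_j\) are
multiples of \(1/N\).
\end{proposition}

\begin{proof}
For every \(J\),
\[
(q_+-q_-)\,v(J)=\min\{p(J),q_+\}-\min\{p(J),q_-\}.
\]
Taking Lov\'asz extensions gives a decomposition into two CVaRs with
coefficient \(B_{\CVaR}\).

For the converse, we may assume that \(q_->0\). Choose \(J_\pm\) with
\(p(J_\pm)=q_\pm\). Since
\(\CVaR_\beta(\one_J)=\min\{1,p(J)/(1-\beta)\}\), every \(\varrho\) of
Kusuoka type satisfies
\[
\frac{q_-}{q_+}\varrho(\one_{J_+})
\leq\varrho(\one_{J_-})\leq\varrho(\one_{J_+})\leq1.
\]
Therefore \(1=V(\one_{J_+})-V(\one_{J_-})\leq(1+B)(1-q_-/q_+)\), that
is, \(B\geq B_{\CVaR}\). In the last assertion, \(q_+-q_-\geq1/N\) and
\(q_-\leq\lfloor qN\rfloor/N\).
\end{proof}

\subsection{Decompositions without the Gap}

Let \(k:=\max\{|J|:p(J)\leq q\}\leq S-1\) be the largest number of
scenarios that fit into the tail. For \(\delta>0\), let \(r(\delta)\) be
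the number of \(j\) with \(p_j<\delta\). Part~(i) of the next theorem is
the cardinality device of \cite{IyerBilmes2012,NB2005}.

\begin{theorem}
\label{thm:upper}
VaR has coherent decompositions with the following coefficients:
\begin{enumerate}
\item[\rm(i)] \(k(k+1)/2\);
\item[\rm(ii)] \((2q/\delta-1)_++k\,r(\delta)\), for every \(\delta>0\).
\end{enumerate}
Moreover, if \(p_{\min}:=\min_jp_j\leq q\), then
\begin{equation}
\label{eq:single}
\VaR_\alpha+\Bigl(\frac{2(1-\alpha)}{p_{\min}}-1\Bigr)
\CVaR_{\alpha+p_{\min}/2}
\quad\text{is convex on }\mathbb R^S.
\end{equation}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:pivotal}. Let \((J,i,j)\) be pivotal, so that
\(|J|+1\leq k\). For (i), take \(h(A)=\sum_{m=1}^k\min\{|A|,m\}\). The
term \(m=|J|+1\) contributes \(1\) to \(\Delta_{ij}h(J)\).

For (ii), put \(t=(q-\delta/2)_+\) and
\[
h(A):=\frac2\delta\min\{p(A),t\}
+\sum_{l:\,p_l<\delta}\min\bigl\{|A|+k\one_A(l),\,k\bigr\}.
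\]
Each term is nondecreasing and submodular, and \(h(E)\) is the stated
coefficient. If \(p_i<\delta\), the term \(l=i\) contributes
\(k+(|J|+1)-|J|-k=1\) to \(\Delta_{ij}h(J)\). The case \(p_j<\delta\) is
the same.

Now let \(p_i,p_j\geq\delta\), and put \(s=p(J)\). Pivotality gives
\(s\leq q-\delta\) and \(s+p_i+p_j>q\). Thus \(t=q-\delta/2\) lies
between \(s\) and \(s+p_i+p_j\), at distance at least \(\delta/2\) from
both. The contribution of the first term is \(2/\delta\) times
\[
\min\{s+p_i,t\}+\min\{s+p_j,t\}-s-t
=\min\{s+p_i+p_j-t,\ p_i,\ p_j,\ t-s\}\geq\frac\delta2.
\]
This proves (ii). The choice \(\delta=p_{\min}\) gives
\eqref{eq:single}.
\end{proof}

\begin{remark}
For \(250\) observations with weights proportional to \(0.99^j\) and
\(\alpha=0.95\), the coefficient in \eqref{eq:single} is about \(111\).
No subset-sum problem has to be solved, and values and subgradients of
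both components are obtained by sorting.
\end{remark}

\begin{remark}
The penalty \((V-\tau)_+\) used in \cite{Nguyen2026} has the same least
constant \(\Lambda\). Indeed, if \(H\) and \(V+H\) are convex, then so
is \((V-\tau)_++H=\max\{V+H-\tau,H\}\). Conversely, let \(H\) and
\((V-\tau)_++H\) be convex. Their directional derivatives at
\((\tau+1)\one\) are convex functions of the form \(H_0\) and \(V+H_0\),
and \(\Lip(H_0)\leq\Lip(H)\).
\end{remark}

\section{Lower Bounds for Arbitrary Decompositions}
\label{sec4}

Along a line, the subtracted component has to cancel every concave kink;
this is the classical one-dimensional obstruction \cite{Hartman1959}. We
use it recursively, breaking a tie among many scenarios into smaller and
smaller ties. We then apply the method to equal, worst-case, random and
age-weighted probabilities.

\subsection{Splitting a Tie}

Fix weights \(w\), the quota \(Q\), and a convex \(H\) such that \(V+H\)
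is convex. Fix a partition of \(E\) into nonempty sets \(E^+,E^-\), and
put
\[
d:=\one_{E^+}-\one_{E^-},\qquad
\omega(L):=\tfrac12\bigl[H'(L;d)+H'(L;-d)\bigr].
\]
Then \(0\leq\omega\leq\Lip(H)\). The maps \(L\mapsto H'(L;\pm d)\) are
infima of continuous difference quotients, so they are upper
semicontinuous.

For nonempty \(I\subseteq E^+\), \(J\subseteq E^-\) and
\(t\in\mathbb R\), let \(\mathcal T(I,J;t)\) be the set of losses \(L\)
such that, for some \(u\),
\[
\{L=u\}=I\cup J,\qquad w(\{L>u\})=Q-t.
\]
Thus \(t\) is the part of the quota left for the tied scenarios. Define
\[
\kappa(I,J;t):=\inf\{\omega(L):L\in\mathcal T(I,J;t)\}\in[0,+\infty],
\]
with \(\inf\varnothing=+\infty\). Since \(0\in\mathcal T(E^+,E^-;Q)\),
\begin{equation}
\label{eq:kappa}
\Lip(H)\geq\kappa(E^+,E^-;Q).
\end{equation}

\begin{lemma}
\label{lem:split}
The function \(\kappa\) has the following properties.
\begin{enumerate}
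\item[\rm(i)] If \(\max\{w_i,w_j\}\leq t<w_i+w_j\), then
\(\kappa(\{i\},\{j\};t)\geq1\).
\item[\rm(ii)] If \(I'\subseteq I\) and \(J'\subseteq J\) are nonempty
and \(C\subseteq(I\cup J)\setminus(I'\cup J')\), then
\[
\kappa(I,J;t)\geq\kappa(I',J';t-w(C)).
\]
\item[\rm(iii)] If \(J\) is the disjoint union of nonempty sets
\(J_1,J_2\), then
\[
\kappa(I,J;t)\geq\kappa(I,J_1;t)+\kappa(I,J_2;t-w(J_1)).
\]
The analogous inequality holds for a partition of \(I\).
\end{enumerate}
\end{lemma}

\begin{proof}
In each part, take \(L\) in the set that defines the left-hand side, and
let \(u\) be its tied value. If this set is empty, there is nothing to
prove.

In (i), formula \eqref{eq:level} shows that near \(L\) the function
\(V\) is the minimum of coordinates \(i\) and \(j\). Hence
\(V(L+sd)=u-|s|\) for small \(|s|\). Convexity of \(V+H\) gives
\(\omega(L)\geq1\).

In (ii), raise the coordinates in \(C\) by \(\varepsilon\), and lower
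the other coordinates in \((I\cup J)\setminus(I'\cup J')\) by
\(\varepsilon\). The new loss belongs to \(\mathcal T(I',J';t-w(C))\).
Let \(\varepsilon\downarrow0\) and use upper semicontinuity.

In (iii), put \(Y=L+2\varepsilon\one_{J_1}\) and \(Z=Y+\varepsilon d\).
Then \(Y\in\mathcal T(I,J_2;t-w(J_1))\). The loss \(Z\) equals
\(u+\varepsilon\) on \(I\cup J_1\) and \(u-\varepsilon\) on \(J_2\), so
\(Z\in\mathcal T(I,J_1;t)\) for small \(\varepsilon>0\). Convexity of
\(H\) on the segment \([Y,Z]\) gives \(H'(Y;d)+H'(Z;-d)\leq0\).
Therefore
\[
H'(Z;d)+H'(Y;-d)\geq2\omega(Z)+2\omega(Y)
\geq2\kappa(I,J_1;t)+2\kappa(I,J_2;t-w(J_1)).
\]
As \(\varepsilon\downarrow0\), the upper limit of the left-hand side is
at most \(2\omega(L)\). For a partition of \(I\), replace \(d\) by
\(-d\), which leaves \(\omega\) unchanged.
\end{proof}

\subsection{Equal Probabilities and the Worst Case}

\begin{proposition}
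\label{prop:equal}
If \(p_j=1/S\) for all \(j\) and \(\alpha\geq1/2\), then
\(\Lambda=\lfloor(1-\alpha)S\rfloor\).
\end{proposition}

\begin{proof}
Take unit weights, and put \(m=\lfloor Q\rfloor\leq S/2\).
Proposition~\ref{prop:kusuoka} gives \(\Lambda\leq m\). If \(m\geq1\),
choose the partition so that there are distinct
\(i_1,\ldots,i_m\in E^+\) and \(j_1,\ldots,j_m\in E^-\). By
\eqref{eq:kappa} and parts (ii) and (iii) of Lemma~\ref{lem:split},
\[
\Lip(H)\geq\sum_{a,b=1}^m\kappa(\{i_a\},\{j_b\};Q-a-b+2).
\]
By part (i), each of the \(m\) terms with \(a+b=m+1\) is at least \(1\).
\end{proof}

In the experiments of \cite{Nguyen2026}, this gives \(\Lambda=25\), so
the decomposition used there is within a factor two of optimal. Unequal
probabilities change the order of growth.

\begin{theorem}
\label{thm:worst}
For every \(\alpha\in(0,1)\) and \(S\geq4\),
\[
\frac{S^2}{50}\leq\sup_p\Lambda(p,\alpha)\leq\frac{S(S-1)}2.
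\]
Moreover, if \(N\) is a power of two, there is a probability vector
\(p\) with at most \(5\sqrt N-3\) entries, all multiples of \(1/(2N)\),
such that \(\Lambda(p,1/2)=N\).
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(i). For the lower bound,
define lists of weights by \(\mathcal A_0=\mathcal B_0=(1)\) and
\[
\mathcal A_{m+1}=(\mathcal B_m,\mathcal B_m),\qquad
\mathcal B_{m+1}=(\mathcal A_m,2^m).
\]
Both \(\mathcal A_m\) and \(\mathcal B_m\) sum to \(2^m\). Their
combined length \(s_m\) satisfies \(s_0=2\), \(s_1=4\) and
\(s_{m+2}=2s_m+3\). Hence \(s_m\leq5\cdot2^{m/2}-3\).

We claim that
\begin{equation}
\label{eq:claim}
\kappa(I,J;2^m)\geq2^m
\end{equation}
whenever \(I\) and \(J\) carry the weights \(\mathcal A_m\) and
\(\mathcal B_m\), in either order. For \(m=0\), this is
Lemma~\ref{lem:split}(i). For the step from \(m\) to \(m+1\), we may
assume by symmetry that \(J=J_1\cup J_2\) and \(I=I_0+i\), where \(J_1\)
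and \(J_2\) carry \(\mathcal B_m\), the set \(I_0\) carries
\(\mathcal A_m\), and \(w_i=2^m\). Then
\begin{align*}
\kappa(I,J;2^{m+1})
&\geq\kappa(I,J_1;2^{m+1})+\kappa(I,J_2;2^m)\\
&\geq\kappa(I_0,J_1;2^m)+\kappa(I_0,J_2;2^m)\geq2^{m+1}.
\end{align*}
The first inequality is Lemma~\ref{lem:split}(iii). The second is part
(ii), with \(C=\{i\}\) in the first term and \(C=\varnothing\) in the
second. This proves \eqref{eq:claim}.

For \(N=2^m\) and \(\alpha=1/2\), let \(E^+\) and \(E^-\) carry the two
lists. Then \(Q=N\), so \eqref{eq:kappa} gives \(\Lambda\geq N\).
Proposition~\ref{prop:kusuoka} gives equality.

For general \(\alpha\) and \(S\), take the largest \(m\) with
\(5\cdot2^{m/2}\leq S+1\). Then \(s_m\leq S-2\) and \(2^m>S^2/50\).
Choose \(W>2^m/\mu\). Let \(I\subseteq E^+\) and \(J\subseteq E^-\)
carry the two lists. Give one further scenario \(c\) the weight
\(Q-2^m\), and let the remaining scenarios share the weight
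\(\alpha W-2^m\). The total is \(W\). Lemma~\ref{lem:split}(ii) with
\(C=\{c\}\) gives \(\kappa(E^+,E^-;Q)\geq\kappa(I,J;2^m)\geq2^m\).
\end{proof}

\begin{remark}
By Proposition~\ref{prop:equal}, the median of \(2N\) equally likely
scenarios also has \(\Lambda=N\). These scenarios can therefore be
merged into fewer than \(5\sqrt N\) groups without reducing \(\Lambda\)
at all.
\end{remark}

\subsection{Random and Age-Weighted Probabilities}

Superlinear growth does not require specially designed weights. It is
enough to have many disjoint groups of scenarios whose subset sums are
spaced more finely than the weights of a set of light scenarios.

\begin{lemma}
\label{lem:groups}
Let \(I_1,\ldots,I_g,J,D\) be disjoint nonempty subsets of \(E\).
Suppose that for each \(\nu\) there is \(D_\nu\subseteq D\) such that
\[
t_\nu:=Q-\sum_{l<\nu}w(I_l)-w(D_\nu)
\]
has the following property: for all \(j\in J\) and
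\(t\in[t_\nu-w(J),t_\nu]\), some subset of \(I_\nu\) has weight in
\((t-w_j,t]\) and contains a scenario of weight at least \(w_j\). Then
\(\Lambda\geq g|J|\).
\end{lemma}

\begin{proof}
Take \(E^+=I_1\cup\cdots\cup I_g\). By \eqref{eq:kappa} and parts (iii)
and (ii) of Lemma~\ref{lem:split},
\[
\Lip(H)\geq\sum_{\nu=1}^g
\kappa\Bigl(I_\nu,E^-;Q-\sum_{l<\nu}w(I_l)\Bigr)
\geq\sum_{\nu=1}^g\kappa(I_\nu,J;t_\nu).
\]
Splitting \(J\) into singletons leaves \(g|J|\) terms
\(\kappa(I_\nu,\{j\};t)\) with \(t\in[t_\nu-w(J),t_\nu]\). For such a
term, write the subset in the hypothesis as \(C+i\), with \(i\notin C\)
and \(w_i\geq w_j\). Then \(w_i\leq t-w(C)<w_i+w_j\). By parts (ii) and
(i), the term is at least \(1\).
\end{proof}

For the comparison with \(B_{\CVaR}\), we use the following consequence
of Lueker's theorem \cite[Corollary~3.3]{Lueker1998}. Take \(n\)
independent samples from a fixed density on \([1,2]\) that is bounded
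away from zero. Then there is \(c>0\) such that, with probability
tending to one, every point of \([n/4,3n/4]\) is within \(e^{-cn}\) of a
subset sum of the samples.

\begin{theorem}
\label{thm:random}
Fix \(\alpha\in(0,1)\) and \(a>0\), and put \(\theta=1/(1+a)\). Let
\(p\) have the Dirichlet distribution with parameters \((a,\ldots,a)\).
There are \(c,C>0\) such that, with probability tending to one as
\(S\to\infty\),
\[
c\,\frac{S^{1+\theta}}{(\log S)^\theta}
\leq\Lambda(p,\alpha)\leq C\,S^{1+\theta},
\qquad B_{\CVaR}\geq e^{cS}.
\]
In particular, \(\Lambda=S^{3/2+o(1)}\) when \(p\) is uniform on the
simplex.
\end{theorem}

\begin{proof}
Write \(p=w/W\), where the \(w_j\) are independent with density
\(x^{a-1}e^{-x}/\Gamma(a)\). Put
\[
\ell=\log S,\qquad \delta=(\ell/S)^\theta,\qquad K=\lceil3\ell\rceil.
\]
Let \(M\) be the least positive integer with \((M+2)2^{-M}\leq\delta\),
and put \(\eta=2^{-M}\). Then \(M=O(\ell)\) and
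\(\eta\geq\delta/(2M+2)\). For \(0\leq b<2^{M+1}\), call
\([1+b\eta,1+(b+1)\eta)\) the \(b\)th bin. For suitable positive
constants, the following hold with probability tending to one:
\begin{enumerate}
\item[(a)] \(aS/2\leq W\leq2aS\) and \(\max_jw_j\leq2\ell\);
\item[(b)] at most \(C_1S^\theta\) weights are smaller than
\(S^{-\theta}\);
\item[(c)] at least \(c_1\ell/\delta\) weights lie in
\([\delta,2\delta]\);
\item[(d)] every bin contains at least \(c_2S\eta\) weights.
\end{enumerate}
Indeed, (a) follows from the law of large numbers and a union bound. The
counts in (b), (c) and (d) are binomial, with means of order
\(S^{1-a\theta}=S^\theta\), \(S\delta^a=\ell/\delta\) and \(S\eta\).
Each mean exceeds a positive power of \(S\), and there are at most \(S\)
bins for large \(S\), so Chernoff's inequality applies. Decreasing the
constants, we may assume that \(c_1\leq1/2\) and
\begin{equation}
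\label{eq:room}
3c_2S+\ell\leq\mu W.
\end{equation}

The upper bound on \(\Lambda\) follows from (a), (b) and
Theorem~\ref{thm:upper}(ii), applied with the threshold
\(S^{-\theta}/W\).

For the lower bound, put \(m=\lfloor c_2S\eta/(2M+K)\rfloor\). For each
\(b<2^M\), form \(m\) groups. Each group takes \(M+K\) scenarios from
bin \(b\) and one from each of the bins \(b+2^i\), \(1\leq i\leq M\). No
bin supplies more than \(m(2M+K)\) scenarios, so by (d) the groups can
be chosen disjoint. Call them \(I_1,\ldots,I_g\). Their number
\(g=m2^M\) is at least a constant times \(S/\ell\), and their total
weight is at most \(3c_2S\).

Consider a group \(I_\nu\). For \(1\leq i\leq M\), pair its scenario
from bin \(b+2^i\) with one from bin \(b\), and let \(e_i\) be the
difference of the two weights. Then \(|e_i-2^i\eta|<\eta\). Let
\(e_{M+1},\ldots,e_{M+K}\in[1,2)\) be the unpaired weights, and let
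\(s_\nu\) be the total weight of the lighter members of the pairs.
Choosing one member of each pair shows that \(s_\nu\) plus any subset
sum of the \(e_i\) is the weight of a nonempty subset of \(I_\nu\). For
\(i\leq M+1\),
\[
\delta+\sum_{j<i}e_j
\geq(M+2)\eta+(2^i-i-1)\eta=(2^i+M+1-i)\eta.
\]
This exceeds \(e_i\) for \(i\leq M\) and equals \(2\) for \(i=M+1\).
Hence Lemma~\ref{lem:dense} applies: for each \(t\in[s_\nu,s_\nu+K]\),
some nonempty subset of \(I_\nu\) has weight in \((t-\delta,t]\).

Let \(J\) consist of \(\lfloor c_1\ell/\delta\rfloor\) of the scenarios
in (c). Then \(w(J)\leq\ell\), and for large \(S\) every scenario in a
group is heavier than every scenario in \(J\). Let \(D\) contain all
remaining scenarios. By \eqref{eq:room},
\[
w(D)\geq Q,\qquad
Q-\sum_{l<\nu}w(I_l)\geq w(I_\nu)\geq s_\nu+K.
\]
Starting from \(D_\nu=\varnothing\), add scenarios of \(D\) until
\(t_\nu\leq s_\nu+K\). By (a), we then have
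\(t_\nu\geq s_\nu+K-2\ell\geq s_\nu+w(J)\). Lemma~\ref{lem:groups} gives
\(\Lambda\geq g|J|\geq cS/\delta\), as required.

It remains to bound \(B_{\CVaR}\). Put \(n=\lfloor c_3S\rfloor\). If
\(c_3>0\) is small, then with probability tending to one
\(2n\leq\mu W\) and at least \(n\) weights lie in \([1,2]\). Apply
Lueker's result, with constant \(c_4\), to the first \(n\) of them. The
other weights are at most \(2\ell\) and sum to at least \(Q\). Hence
some of them sum to \(Q-z\) with \(z\in[n/2-2\ell,n/2]\). Approximating
\(z\pm2e^{-c_4n}\) produces subset sums of \(w\) on both sides of \(Q\),
within \(3e^{-c_4n}\) of it. Thus \(q_+-q_-\) is exponentially small and
\(q_-\to q\), which proves the last bound.
\end{proof}

We now turn to age-weighted historical simulation \cite{BRW1998}, with a
half-life of \(m\) observations and a window of \(M\) half-lives.

\begin{theorem}
\label{thm:age}
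Let \(m\geq8/\mu\) and \(5\leq M\leq\log_2m\) be integers. Let \(S=mM\),
and let \(p_j\) be proportional to \(2^{j/m}\). Then
\[
\frac{\mu}{256\,p_{\min}}\leq\Lambda(p,\alpha)\leq\frac{2q}{p_{\min}}.
\]
For fixed \(\alpha\) and \(M=\lfloor\log_2m\rfloor\), both bounds have
order \(S^2/(\log S)^2\).
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}(ii). Take
\(w_j=2^{(j-1)/m}\), so that \(W=1/p_{\min}\). For \(1\leq\nu\leq m\),
the class \(I_\nu=\{j:j\equiv\nu\pmod m\}\) has weights
\(w_\nu,2w_\nu,\ldots,2^{M-1}w_\nu\), where \(1\leq w_\nu<2\). Hence
\[
m2^{M-1}\leq W\leq m2^{M+1},
\]
which gives the last assertion. By Lemma~\ref{lem:dense} with
\(\delta=2\), for each \(t\in[10,2^M-1]\) some subset of \(I_\nu\) has
weight in \((t-2,t]\). Its heaviest member carries more than half of
this weight, and so weighs more than \(4\).

We apply Lemma~\ref{lem:groups} to the first
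\(g=\lfloor\mu m/8\rfloor\) classes, whose total weight is at most
\(\mu W/2\). Let \(J\) consist of the second lightest scenarios of the
next \(2^{M-3}\leq m/8\) classes. Their weights lie in \([2,4)\), and
\(w(J)\leq2^{M-1}\leq\mu W/2\). The set \(D\) of all remaining scenarios
contains \(I_m\), and \(w(D)\geq Q\).

Every weight is less than \(2+w(I_m)\). So Lemma~\ref{lem:dense} applies
to \(D\) with \(\delta=2\), if \(I_m\) is listed first. Since
\(Q-\sum_{l<\nu}w(I_l)\geq w(I_\nu)\geq2^M-1\) for \(\nu\leq g\), we can
choose \(D_\nu\) with \(t_\nu\in[2^M-3,2^M-1)\). Then
\(t_\nu-w(J)\geq2^{M-1}-3>10\), and Lemma~\ref{lem:groups} gives
\[
\Lambda\geq g\,2^{M-3}\geq\frac{\mu m}{16}\,2^{M-3}
\geq\frac{\mu W}{256}.\qedhere
\]
\end{proof}

\section{Two-Asset Portfolios}
\label{sec5}

An algorithm needs a decomposition only on the portfolio simplex, which
may have much smaller dimension than \(\mathbb R^S\). This section shows
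that the worst-case exponent is still \(2\) with two assets. The
portfolio is then \((s,1-s)\), \(s\in[0,1]\), and each scenario loss is
an affine function of \(s\). Every affine map from \([0,1]\) to
\([-1,1]\) arises from returns in \([-1,1]\). We write \(\varphi(s)\)
for the VaR of the portfolio.

\subsection{Weighted Levels with Many Peaks}

An \emph{arrangement} is a finite list of nonvertical lines, possibly
repeated, with positive weights of total \(W\) and a quota
\(Q\in(0,W)\). Its \emph{level} is the function obtained by applying
\eqref{eq:level} to the heights of the lines. A \emph{peak} is a point
where the slope of the level changes from positive to negative. Call a
slope \emph{admissible} if it equals \(1/(\sqrt2+c)\) with \(c\)
rational. Admissible slopes are nonzero and dense in \(\mathbb R\).

\begin{lemma}
\label{lem:points}
Let \(\Theta\) be a finite set of admissible slopes, and let
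\(\varepsilon>0\). There are \(C,K>0\) such that for every real
\(n\geq1\) some set \(P\subset\mathbb R^2\) has the following
properties:
\begin{enumerate}
\item[\rm(i)] \(n^2\leq|P|\leq Cn^2\);
\item[\rm(ii)] \(|y-y'|\leq K|x-x'|\) for all \((x,y),(x',y')\in P\);
\item[\rm(iii)] for each slope in \(\Theta\), at most
\(Cn^{1+\varepsilon}\) lines of that slope meet \(P\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(P_0=\{(i+\sqrt2j,\,j):i,j=1,\ldots,b\}\). The lines of slope
\(1/(\sqrt2+c)\) are the level sets of the linear form
\(x-(\sqrt2+c)y\). On \(P_0\) this form equals \(i-cj\), which takes
\(O(b)\) values. Fix \(b\geq2\) so large that the form of each slope in
\(\Theta\) takes at most \(b^{1+\varepsilon}\) values on \(P_0\).

The points of \(P_0\) have distinct abscissas. Let \(\chi\) be the
smallest distance between these abscissas, let \(D\) be the diameter of
\(P_0\) in the maximum norm, and put \(\rho=\chi/(4D)\leq1/4\). Take the
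least \(m\geq1\) with \(b^m\geq n\), and set
\[
P=P_0+\rho P_0+\cdots+\rho^{m-1}P_0.
\]
If two sums first differ in the term of order \(\rho^j\), then their
abscissas differ by at least \(\rho^j\chi/2\) and their ordinates by at
most \(2D\rho^j\). Hence \(|P|=b^{2m}\), and (ii) holds with
\(K=4D/\chi\). Each of the linear forms takes at most
\(b^{m(1+\varepsilon)}\) values on \(P\). Since \(n\leq b^m\leq bn\),
properties (i) and (iii) follow.
\end{proof}

\begin{lemma}
\label{lem:peaks}
For every \(\beta<2\), there are a finite set \(\Theta\) of admissible
slopes and a constant \(C\) with the following property. For every real
\(n\geq1\), some arrangement of at most \(Cn\) lines with slopes in
\(\Theta\) has at least \(n^\beta\) peaks.
\end{lemma}

\begin{proof}
Call \(\beta\) attainable if the conclusion holds for it. The minimum of
two lines is a level, so \(0\) is attainable. We show that if \(\beta\)
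is attainable, then so is \((2+\beta)/(2+\varepsilon)\) for every
\(\varepsilon>0\). The supremum \(\beta^*\) of the attainable exponents
then satisfies \(\beta^*\geq1+\beta^*/2\), which proves the lemma.

Take an arrangement for the exponent \(\beta\) and the parameter \(n\),
with lines \(y=\theta_ix+c_i\), weights \(w_i\), quota \(Q\) and level
\(\psi\). Take \(P\) and \(K\) from Lemma~\ref{lem:points}, and list the
points \(P_l=(x_l,y_l)\) from left to right. Let \(\sigma\geq0\). For
each \(i\) and each line \(y=\theta_ix+c\) that meets \(P\), introduce
the \emph{copy}
\[
y=\theta_ix+c+\sigma c_i
\quad\text{with weight }w_i.
\]
When \(\sigma=0\), exactly one copy of each line \(i\) passes through
\(P_l\). Let \(U_l\) be the total weight of the copies strictly above
\(P_l\) when \(\sigma=0\).

We add lines that equalize the \(U_l\). Fix admissible slopes
\(\theta_+>K\) and \(\theta_-<-K\), independently of \(n\). Whenever
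\(U_{l+1}\neq U_l\), add a line of weight \(|U_{l+1}-U_l|\) through the
midpoint of \(P_l\) and \(P_{l+1}\). Give it slope \(\theta_+\) if
\(U_{l+1}<U_l\), and slope \(\theta_-\) otherwise. The polygonal path
through \(P\) is the graph of a \(K\)-Lipschitz function. Hence an added
line of slope \(\theta_+\) passes strictly below \(P_1,\ldots,P_l\) and
strictly above the later points, and the reverse holds for slope
\(\theta_-\). The total weight strictly above \(P_l\) at \(\sigma=0\) is
now a number \(U\) independent of \(l\). Take \(U+Q\) as the new quota.

Let \(s\) range over a bounded open interval containing the peaks of
\(\psi\). At \(x=x_l+\sigma s\), the copies associated with \(P_l\) have
heights \(y_l+\sigma(\theta_is+c_i)\). For small \(\sigma>0\), every
other line stays above all of them or below all of them, and those above
have total weight \(U\). By \eqref{eq:level}, the new level equals
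\(y_l+\sigma\psi(s)\) there. It therefore has at least
\(|P|n^\beta\geq n^{2+\beta}\) peaks, and it uses
\(O(n^{2+\varepsilon})\) lines. Replacing \(n\) by
\(n^{1/(2+\varepsilon)}\) completes the proof.
\end{proof}

\subsection{Local Minima and DCA Iterations}

Given convex functions \(G,H\) on \([0,1]\) with \(\varphi=G-H\), the
DCA chooses
\[
u_i\in\partial H(s_i),\qquad
s_{i+1}\in\operatorname*{arg\,min}_{s\in[0,1]}\{G(s)-u_is\}.
\]

\begin{theorem}
\label{thm:two}
Fix \(\alpha\in(0,1)\) and \(\varepsilon>0\). For all sufficiently large
\(S\), each of the following occurs for some two-asset market with \(S\)
scenarios and returns in \([-1,1]\).
\begin{enumerate}
\item[\rm(i)] The function \(\varphi\) has at least
\(S^{2-\varepsilon}\) strict local minima.
\item[\rm(ii)] All slopes of \(\varphi\) lie in \([-1,-1/2]\). Yet for
every DC decomposition \(\varphi=G-H\), we have
\(\Lip(H)\geq S^{2-\varepsilon}\), and every DCA sequence with \(s_0=0\)
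satisfies
\[
\varphi(s_i)\geq\min_{[0,1]}\varphi+\tfrac14
\quad\text{for all }i\leq S^{2-\varepsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:peaks} gives an arrangement with at most \(S-2\) lines
and \(N\geq cS^{2-\varepsilon/2}\) peaks. Shrink and translate the plane
so that all lines and peaks lie close to the point \((1/4,0)\); this
preserves the slopes. Then multiply the heights by a constant that
depends only on \(\Theta\). We may thus assume that the peaks have
abscissas in \((0,1/2)\), and that all slopes and all heights over
\([0,1]\) lie in \([-1/4,1/4]\). At each peak the slope drops by at
least a constant \(c_0>0\) independent of \(S\).

Let \(W\) and \(Q\) be the total weight and the quota. For a large
\(W'\), add horizontal lines at heights \(1/2\) and \(-1/2\), with
weights \(qW'-Q\) and \(\alpha W'-(W-Q)\). The total weight is now
\(W'\), and with the quota \(qW'\) the level on \([0,1]\) is unchanged.
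It is therefore a VaR at level \(\alpha\). Splitting a line into
identical copies makes the number of scenarios exactly \(S\). The level
has no zero slope, so there is a strict local minimum between any two
peaks. This proves (i).

For (ii), add \(3/8-3s/4\) to every line. The heights stay in
\([-1,1]\), and the slopes of \(\varphi\) now lie in \([-1,-1/2]\).
Since \(\varphi+H\) is convex, \(H'\) jumps by at least \(c_0\) at each
of the \(N\) former peaks. Hence \(\Lip(H)\geq c_0N/2\).

Suppose that \(s_{i+1}>s_i\). Optimality gives
\(G'_-(s_{i+1})\leq u_i\leq H'_+(s_i)\), and so
\[
H'_-(s_{i+1})-H'_+(s_i)\leq-\varphi'_-(s_{i+1})\leq1.
\]
Thus \((s_i,s_{i+1}]\) contains at most \(1+1/c_0\) former peaks. The
sequence needs at least \(N/(1+1/c_0)\) iterations to enter \([1/2,1]\),
and until then \(\varphi(s_i)-\varphi(1)\geq1/4\). For large \(S\), both
\(c_0N/2\) and \(N/(1+1/c_0)\) exceed \(S^{2-\varepsilon}\).
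\end{proof}

\begin{remark}
Unequal probabilities are essential in {\rm(ii)}. With equal
probabilities, let \(H\) be the sum of the \(\lfloor qS\rfloor\) largest
losses, so that \(|H'|\leq2qS\). Suppose that the slopes of \(\varphi\)
are at most \(-1/2\), and choose \(u_i=H'_+(s_i)\). If \(s_{i+1}<1\),
then \(G'_+(s_{i+1})\geq u_i\), and hence \(u_{i+1}\geq u_i+1/2\). The
DCA therefore reaches the minimizer within \(8qS+1\) iterations.
\end{remark}

\section{Conclusion}
\label{sec6}

The exponential growth of the coefficients in the VaR--CVaR identity
comes from building both components from CVaRs, and it can be avoided.
A polynomial growth remains in every DC decomposition. Its exponent is
\(1\) for equal probabilities, \(3/2\) for uniformly random
probabilities and \(2\) in the worst case, even with two assets.

Three points are left open. The bounds of Theorem~\ref{thm:random}
differ by a factor \((\log S)^{1/(1+a)}\). The leading constant in
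Theorem~\ref{thm:worst} is undetermined. Finally, we have no compact
linear programming formulation of the convex function in
\eqref{eq:single}, so the resulting DCA subproblems call for a
cutting-plane or bundle method. We have not tested them numerically.

\end{document}
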